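# How Many Sequences Determine the Topology of a Deletion-Free Profile Hidden Markov Model?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Profile Hidden Markov Models (HMMs) describe families of molecular sequences, and the topology of such a model is fixed by its number of match states. For models without deletion states, Pattabiraman and Warnow estimated this number by the length of the shortest observed sequence. If there are at most $n$ match states and all match-to-match transition probabilities are at least a constant $a$, their method needs $O(a^{-n})$ sequences. In this paper, we determine how far that bound can be improved. Without further assumptions, it is optimal up to a constant factor. If every insertion state also has exit probability at least a constant $b$, then the worst-case number of sequences needed is $\exp((1+o(1))\ln^2 n/\ln\rho)$, where $\rho=(1+\sqrt{ab})/(1-\sqrt{ab})$, and sequence lengths alone achieve this. We also construct pairs of models showing that $\exp(\Omega(\ln^2 n))$ sequences remain necessary when every match state is far from the insertion distribution. This last lower bound extends to the standard topology with deletion states.

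## CCS CONCEPTS

• **Applied computing → Molecular sequence analysis**

## KEYWORDS

Profile Hidden Markov Models, sample complexity, topology estimation, lower bounds

## 1 INTRODUCTION

Profile Hidden Markov Models (HMMs) are a standard tool for aligning and classifying molecular sequences [6, 7]. A profile HMM has one match state for each conserved position of a family. Insertion states emit extra letters between these positions, and silent deletion states allow positions to be skipped. Building a model from unaligned sequences therefore requires choosing the number of match states, which determines the topology.

In this paper, we ask how many sequences are needed to choose this number correctly. The question comes from the study of identifiability by Pattabiraman and Warnow [9, 10]. They proved that a model without deletion states is identifiable if no match state has the emission distribution of the insertion states. They also observed that the shortest sequence in a large sample reveals the topology of such a model [9, Section 2.4]. That method waits for a sequence with no insertions, so its cost is exponential in the number of match states. We know of no earlier improvement to their bound, and of no earlier lower bound for this problem.

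The closest related results concern trace reconstruction, where a string of known length $n$ is observed through a known deletion channel. At a fixed deletion rate, quasipolynomially many traces suffice for binary strings [3], and $n^{\Omega(\log\log n)}$ are necessary [8]. Recovering a string of probabilities requires $\exp(\Omega(\sqrt n))$ traces [11]. These results do not answer our question. With a known channel the length is easy to estimate, whereas a profile HMM has unknown rates that vary with position.

Several of our tools have precedents. Our estimator combines the use of $O(\log n)$ Taylor coefficients of the logarithm of a generating function, as in Barvinok's method [2], with a Chebyshev approximation like the one Wu and Yang use for support size [13]. Moment matching for sums of independent variables appears in [4, 12], and roots of perturbed Chebyshev polynomials give a lower bound for parameter estimation in [5]. Hiding an oscillation under a smooth envelope is an idea from [11]. Signals with two frequencies, whose relative phase is invisible to low-order moments, are used in multi-reference alignment [1].

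Our first three results concern models without deletion states. We show that the exponential bound of [9] is tight if insertions can be arbitrarily long on average (Theorem 2.1). When the match-to-match and insertion exit probabilities are both bounded below, the sample complexity drops to $\exp(\Theta(\ln^2 n))$, and we find the leading constant in the exponent (Theorem 2.2). Both lower bounds use match states that nearly agree with the insertion states, so one might expect well-conserved positions to make polynomially many sequences enough. Our main construction rules this out (Theorem 2.3). It also gives a lower bound for the standard topology (Theorem 2.4). We conclude with two open questions.

## 2 RESULTS

### 2.1 Preliminary material and notation

The alphabet $\Sigma$ is finite and has at least two letters. All insertion states emit from a known distribution $q$ with full support. A *deletion-free* model has match states $M_1,\dots,M_m$ and insertion states $I_0,\dots,I_m$. The start and end states are $M_0$ and $M_{m+1}$. Following [9], the state $M_i$ emits from $z^i$, and $x_i,y_i\in(0,1)$ are the probabilities of the transitions $M_{i-1}\to M_i$ and $I_{i-1}\to M_i$. The only other transition from each of $M_{i-1}$ and $I_{i-1}$ leads to $I_{i-1}$.

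The length of an emitted sequence is $L=m+K_1+\dots+K_{m+1}$, where the insertion lengths $K_i$ are independent and

$$\mathbb P[K_i=0]=x_i,\qquad \mathbb P[K_i=k]=(1-x_i)y_i(1-y_i)^{k-1}\quad(k\ge1).$$

Consider the class of deletion-free models with at most $n$ match states in which $x_i\ge a$, $y_i\ge b$ and $z^i\ne q$ for all $i$. These models are identifiable [9, Theorem 2.1]. Let $N_n(a,b)$ be the least $N$ such that some estimator, given $n,a,b$ and $N$ independent sequences, returns the number of match states with probability at least $3/4$ for every model in the class.

We write TV for total variation distance. If an estimator succeeds on two models with different topologies, then their $N$-sample distributions satisfy $\mathrm{TV}\ge1/2$. We combine this with the standard inequalities

$$\mathrm{TV}(P^{N},\tilde P^{N})\le N\,\mathrm{TV}(P,\tilde P),\qquad \mathrm{TV}(P^{N},\tilde P^{N})^2\le N\sum_l\Big(\sqrt{P(l)}-\sqrt{\tilde P(l)}\Big)^2. \tag{1}$$

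To bound $N_n(a,b)$ from below, it is enough to apply (1) to two *length* distributions. Indeed, we can let every $z^i$ tend to $q$. The sequence distributions then converge in total variation to distributions whose letters, given the length, are independent draws from $q$.

Positive constants $c$ and $C$ may change from line to line. They and the constants in $O(\cdot)$ depend only on the parameters fixed in the theorem being proved. From Section 2.3 on, $n$ is sufficiently large. The imaginary unit is $\mathrm i$.

### 2.2 No deletion nodes, arbitrarily long insertions

Here we make only the assumption used in [9], a lower bound on the $x_i$.

**Theorem 2.1.** *For $a\in(0,1)$ and $n\ge2$, we have $\tfrac12a^{-n}\le N_n(a,0)\le\lceil 2a^{-n-1}\rceil$.*

*Proof.* The upper bound is the argument of [9]. A sequence has no insertions with probability at least $a^{n+1}$, so the shortest sequence gives the wrong answer with probability at most $e^{-2}$.

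For the lower bound, let $0<y<1-a$. The first model has $n-1$ match states, and all $n$ of its pairs $(x_i,y_i)$ equal $(a,y)$. The second has one more match state and the additional pair $(1-y,y)$. If $L$ is the length in the first model, then the length distribution of the second is within TV distance $y$ of the distribution of $L+1$.

In the first model, condition on the set of indices with $K_i>0$. This set is empty with probability $a^n$. Otherwise $L$ has an independent geometric summand with parameter $y$, whose distribution is at TV distance $y$ from its shift by one. The two length distributions therefore satisfy $\mathrm{TV}\le a^n+2y$. Apply (1) and let $y\to0$. □

### 2.3 No deletion nodes, insertions of bounded mean length

The condition $y_i\ge b$ says that an insertion, once begun, has mean length at most $1/b$. Under this condition the topology can be found long before a sequence without insertions is likely to appear.

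**Theorem 2.2.** *Fix $a,b\in(0,1)$, and let $\rho=(1+\sqrt{ab})/(1-\sqrt{ab})$. Then*

$$\ln N_n(a,b)=\frac{\ln^2n}{\ln\rho}+O(\ln n\ln\ln n).$$

*The upper bound is attained by an estimator that uses only the sequence lengths.*

*Proof.* For complex $|s|<b$, summing geometric series gives

$$\Phi(s):=\mathbb E(1-s)^{-L}=(1-s)^{-m}\prod_{i=1}^{m+1}\frac{1-(x_i/y_i)s}{1-s/y_i}. \tag{2}$$

Hence

$$\log\Phi(s)=\sum_{k\ge1}\frac{S_ks^k}{k},\qquad S_k=m+\sum_{i=1}^{m+1}\Big(y_i^{-k}-(x_i/y_i)^k\Big). \tag{3}$$

The $K_i$ are independent and satisfy $\mathbb P[K_i>k]\le(1-b)^k$, so

$$\mathbb E\,e^{h(L-\mathbb EL)}\le e^{Cnh^2}\qquad(-c\le h\le c). \tag{4}$$

Let $T_d$ be the Chebyshev polynomial of degree $d$, and set

$$T(v)=T_d\Big(\frac{1/b+a-2v}{1/b-a}\Big).$$

Its roots $\zeta_1,\dots,\zeta_d$ lie in $(a,1/b)$. We have $|T|\le1$ on that interval and $T(0)=(\rho^d+\rho^{-d})/2$. We choose $d$ separately for the two bounds.

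*Upper bound.* Let $d$ be the least integer with $2(3n+2)\rho^{-d}\le1/8$. Write

$$p(v)=1-T(v)/T(0)=\sum_{k=1}^dp_kv^k.$$

Since $T(v)/T(0)=\prod_j(1-v/\zeta_j)$, we have $\sum_k|p_k|\le(1+1/a)^d$. By (3),

$$\sum_kp_kS_k=m\,p(1)+\sum_{i=1}^{m+1}\big(p(1/y_i)-p(x_i/y_i)\big). \tag{5}$$

Every argument of $p$ here lies in $[a,1/b]$, where $|p-1|\le2\rho^{-d}$. Thus (5) is within $1/8$ of $m$.

Given lengths $L_1,\dots,L_N$, let $\hat\Phi(s)=N^{-1}\sum_j(1-s)^{-L_j}$, and define $\hat S_k$ by $\log\hat\Phi(s)=\sum_k\hat S_ks^k/k$. The estimator returns the integer nearest to $\sum_kp_k\hat S_k$.

To bound its error, put $X=L-\mathbb EL$. By (4), $\mathbb Ee^{c|X|/\sqrt n}\le4$ for some $c$. By Jensen's inequality, we can choose $\delta=c'/\sqrt n\le1/4$ so that $\mathbb Ee^{8\delta|X|}\le17/16$. For $|s|\le2\delta$ we have $|\log(1-s)|\le4\delta$, and so

$$\mathbb E\,|(1-s)^{-X}-1|^2\le\mathbb E(e^{4\delta|X|}-1)^2\le1/16.$$

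Let $\Psi=(1-s)^{\mathbb EL}\Phi$ and $\hat\Psi=(1-s)^{\mathbb EL}\hat\Phi$. On this disk, $|\Psi-1|\le1/4$ and $\mathbb E|\hat\Psi-\Psi|\le1/(4\sqrt N)$. Cauchy's formula on the circle $|s|=2\delta$ gives

$$\mathbb E\sup_{|s|\le\delta}|\hat\Psi-\Psi|\le\frac1{2\sqrt N}.$$

With probability at least $3/4$, this supremum is at most $2/\sqrt N$. If $N\ge64$, both functions then stay within $1/2$ of $1$, where the logarithm is 2-Lipschitz. Since $\log\hat\Psi-\log\Psi=\log\hat\Phi-\log\Phi$, Cauchy's estimates give

$$|\hat S_k-S_k|\le4k\delta^{-k}/\sqrt N\qquad\text{for all }k.$$

It follows that $\sum_k|p_k||\hat S_k-S_k|\le1/8$ once $N\ge(Cn)^d$, and then the estimator is correct. As $d=\ln n/\ln\rho+O(1)$, this proves the upper bound.

*Lower bound.* We construct two models with different topologies and the same $S_1,\dots,S_d$. Set

$$d=\Big\lfloor\frac{\ln n-3\ln\ln n}{\ln\rho}\Big\rfloor,\qquad r=\Big\lfloor\frac n{2d}\Big\rfloor.$$

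Fix $x\in(\max(a,b),1)$ and let $\lambda=1/x$. Let $\tilde T$ be the polynomial part of the Laurent expansion at infinity of $T(v)(1-\lambda/v)^{1/r}$. We use the principal branch, which is analytic off $[0,\lambda]$. The polynomials $T$ and $\tilde T$ have the same degree and leading coefficient.

Let $\Gamma$ be the ellipse with foci $a$ and $1/b$ whose semiaxes sum to $\rho(1+1/d)(1/b-a)/2$. It encloses $[0,1/b]$ at distance at least $c/d$. On $\Gamma$ we have $|T|\le e\rho^d$ and $|\log(1-\lambda/u)|\le C\ln d$. For $v\in[a,1/b]$, therefore,

$$|\tilde T(v)-T(v)|=\left|\frac1{2\pi\mathrm i}\oint_\Gamma\frac{T(u)\big((1-\lambda/u)^{1/r}-1\big)}{u-v}\,du\right|\le\frac{Cd\rho^d\ln d}{r}<1.$$

The polynomial $T$ alternates between $1$ and $-1$ at $d+1$ points of $[a,1/b]$, and consecutive points are $O(1/d)$ apart. The sign of $\tilde T$ alternates at the same points. So $\tilde T$ has $d$ roots $\tilde\zeta_j\in(a,1/b)$, with $|\tilde\zeta_j-\zeta_j|=O(1/d)$. Dividing the identity $\tilde T(v)=T(v)(1-\lambda/v)^{1/r}+O(1/v)$ by $T(v)$ and setting $s=1/v$ gives

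$$\prod_{j=1}^d\frac{1-\tilde\zeta_js}{1-\zeta_js}\equiv(1-\lambda s)^{1/r}\pmod{s^{d+1}}. \tag{6}$$

Put $y^*_j=\max\{b,\ a/\min(\zeta_j,\tilde\zeta_j)\}\in[b,1)$. Both $\zeta_jy_j^*$ and $\tilde\zeta_jy_j^*$ lie in $[a,1)$, because the two roots are less than $1/b$ and their ratio tends to $1$. Our two models are as follows.

- Model 1 has $n-1$ match states. For each $j$, it has $r$ pairs $(x_i,y_i)$ equal to $(\zeta_jy_j^*,y_j^*)$. Its remaining pairs equal $(x,x)$.
- Model 2 has $n$ match states. It uses $\tilde\zeta_j$ in place of $\zeta_j$ and has one more pair $(x,x)$.

We mark the quantities of Model 2 with a tilde. Its extra match state and extra pair multiply (2) by $(1-\lambda s)^{-1}$. By (6), $\tilde\Phi/\Phi\equiv1\pmod{s^{d+1}}$, so $\tilde S_k=S_k$ for $k\le d$.

It remains to compare the length distributions $P$ and $\tilde P$. Now let $\delta=n^{-1/2}\ln^2n$ and $\psi(h)=\mathbb Ee^{hL}=\Phi(1-e^{-h})$. Since $0\le S_k,\tilde S_k\le3nb^{-k}$, Equation (3) gives

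$$|\tilde\psi(h)/\psi(h)-1|\le\varepsilon_n:=Cn(C\delta)^{d+1}\qquad(h\in\mathbb C,\ |h|\le2\delta). \tag{7}$$

For real $|h|\le\delta$, consider the tilted distribution $P_h(l)=P(l)e^{hl}/\psi(h)$. After tilting, the $K_i$ are still independent with uniformly exponential tails. At least $n/2$ of them are geometric with ratio $(1-x)e^h$. Hence the variance of $P_h$ lies between $cn$ and $Cn$, and

$$|\psi(h+\mathrm i\theta)|\le\psi(h)e^{-cn\theta^2}\qquad(|\theta|\le\pi). \tag{8}$$

The same holds for Model 2.

The derivative in $h$ of the mean of $P_h$ is its variance. So every integer $l$ with $|l-\mathbb EL|\le cn\delta$ is the mean of some $P_h$ with $|h|\le\delta$. For this $h$ we have $P_h(l)\ge c/\sqrt n$. Indeed, the standardized characteristic function of $P_h$ tends to $e^{-\theta^2/2}$, uniformly in $h$, by Lyapunov's theorem, and (8) allows dominated convergence in the inversion formula.

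We now use Fourier inversion again, with (7) for $|\theta|\le\delta$ and (8) for the other $\theta$:

$$P_h(l)\left|\frac{\tilde P(l)}{P(l)}-1\right|\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\tilde\psi(h+\mathrm i\theta)-\psi(h+\mathrm i\theta)|}{\psi(h)}\,d\theta\le\varepsilon_n+3e^{-c\ln^4n}\le2\varepsilon_n.$$

Thus $|\tilde P(l)/P(l)-1|\le C\sqrt n\,\varepsilon_n$ for all these $l$. The two models have the same mean length $S_1$, so by (4) the remaining $l$ have probability at most $2e^{-c\ln^4n}$ in each. Consequently

$$\sum_l\Big(\sqrt{P(l)}-\sqrt{\tilde P(l)}\Big)^2\le Cn\varepsilon_n^2=\exp\Big(-\frac{\ln^2n}{\ln\rho}+O(\ln n\ln\ln n)\Big),$$

and (1) completes the proof. □

### 2.4 Match states far from the insertion distribution

In the preceding lower bounds, the letters carry almost no information. The next theorem has no such restriction. For example, it applies when every match state emits $A$ with probability at least $0.99$ and the insertions are uniform.

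**Theorem 2.3.** *Fix $x\in(0,1)$, a distribution $z$ with full support on $\Sigma$, and $\epsilon>0$. There is $c>0$ such that, for all large $n$, there are two deletion-free profile HMMs, with $n$ and $n+1$ match states, for which:*

1. *all $x_i$ and $y_i$ are within $\epsilon$ of $x$, and all $z^i$ are within $\epsilon$ of $z$ in every coordinate;*
2. *the two distributions on sequences are within TV distance $e^{-c\ln^2n}$.*

We will tie the emissions to the transitions so that each letter has the same distribution wherever the model is. We then vary the transitions by a sum of two waves, with frequencies $\omega$ and $d\omega$, where $d$ is of order $\ln n$. Changing the relative phase of the waves makes room for an extra match state. Up to a negligible error, the sequence distribution detects this phase only at order $d+1$ of an expansion, and each order is smaller than the last by a power of $n$.

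*Proof.* Let $\lambda=1/x$, $w=x(z-q)$ and $\mu=q+w$. Choose $\epsilon_0\in(0,1]$ so that every $\ell$ with $|\ell-\lambda|\le\epsilon_0$ has the following properties: $\ell>1$, $|1/\ell-x|\le\epsilon$, and $q+\ell w$ is a positive probability vector within $\epsilon$ of $z$. Set

$$W=\lfloor n^{0.6}\rfloor,\quad\omega=n^{-0.45},\quad R=n^{0.1},\quad J=\lceil\ln^3n\rceil,$$
$$t_1=\lfloor n/3\rfloor,\quad t_2=t_1+6W,\quad t_3=t_2+t_1<n.$$

Let $d$ be the largest integer with $(\epsilon_0/(8\lambda))^{d+1}\ge n^{-0.1}$, so that $d=\Theta(\ln n)$. With $\operatorname{sinc}v=(\sin v)/v$, define

$$g(\tau)=\operatorname{sinc}^{2J}\Big(\frac{\tau-t_1-3W}{W}\Big),\qquad\bar g=\max(g-4^{-J},0).$$

The function $g$ is a translate of the Fourier transform of a probability measure on $[-2J/W,2J/W]$. The function $\bar g$ is unimodal and vanishes outside $Z=[t_1+W,t_1+5W]$. It is at least $1/2$ on an interval of length $W/\sqrt J$. For $\phi\in[0,\pi]$, let

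$$f_\phi(v)=-\frac{\epsilon_0}2\big(\cos v+\cos(dv+\phi)\big),\qquad\ell_\phi(\tau)=\lambda+\bar g(\tau)f_\phi(\omega\tau).$$

Define points $\tau_i=\tau_i(\phi)$ by $\tau_0=0$ and $\tau_i=\tau_{i-1}+\ell_\phi(\tau_{i-1})$. The model $H(\phi,m)$ has $m$ match states, with

$$x_i=y_i=\frac1{\ell_\phi(\tau_{i-1})},\qquad z^i=q+\ell_\phi(\tau_{i-1})\,w\qquad(1\le i\le m), \tag{9}$$

and $x_{m+1}=y_{m+1}=x$. Every such model has property 1.

*Step 1: Choosing the phase.* We show that some $\phi$ satisfies

$$\tau_n(\phi)=\tau_{n+1}(0). \tag{10}$$

The function $\ell_\phi$ has Lipschitz constant $O(d\omega)$. So the integral of $1/\ell_\phi$ over $[\tau_{i-1},\tau_i]$ is $1+O(d\omega)$, and it is exactly $1$ except for the $O(W)$ intervals that meet $Z$. Also, $\tau_n\ge n$ lies to the right of $Z$. Summing over $i$ gives

$$\frac{\tau_n(\phi)}\lambda=n-\Delta(\phi)+O(Wd\omega),\qquad\Delta(\phi):=\int_Z\Big(\frac1{\ell_\phi}-\frac1\lambda\Big). \tag{11}$$

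For $u\in[0,1]$, let $h(u,\phi)$ be the average over $v\in[0,2\pi]$ of

$$\frac1{\lambda+uf_\phi(v)}-\frac1\lambda=\frac1\lambda\sum_{k\ge1}\Big(\frac{\epsilon_0u}{4\lambda}\Big)^k\big(e^{\mathrm iv}+e^{-\mathrm iv}+e^{\mathrm i(dv+\phi)}+e^{-\mathrm i(dv+\phi)}\big)^k.$$

As a Fourier series in $\phi$, this average has nonnegative coefficients. The product of $e^{\mathrm i(dv+\phi)}$ with $d$ copies of $e^{-\mathrm iv}$ contributes to the coefficient of $e^{\mathrm i\phi}$. Hence

$$h(u,0)-h(u,\pi)\ge\frac2\lambda\Big(\frac{\epsilon_0u}{4\lambda}\Big)^{d+1}.$$

The total variation of $\bar g$ is at most $2$. Replacing $\bar g$ by one of its values on each period of length $2\pi/\omega$ therefore shows that $\Delta(\phi)=\int h(\bar g(\tau),\phi)\,d\tau+O(1/\omega)$. By the choice of $d$,

$$\Delta(0)-\Delta(\pi)\ge cn^{0.5}/\sqrt J-O(n^{0.45}).$$

The error in (11) is $O(n^{0.15}\ln n)$, so $\tau_n(\pi)>\tau_n(0)+\lambda=\tau_{n+1}(0)$. Since $\tau_n(\phi)$ is continuous in $\phi$, Equation (10) has a solution. We will prove property 2 for $H(\phi,n)$ and $H(0,n+1)$ with this $\phi$. The estimates in Steps 2–4 hold uniformly for all phases.

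*Step 2: Conditioning on the letters.* For $t\le t_3$, let $Y_t$ be the $t$-th letter. Let $X_t=\tau_i$ if exactly $i$ of the first $t$ letters come from match states. Neither model can finish by time $t_3$.

Suppose that $X_{t-1}=\tau$, and write $\ell=\ell_\phi(\tau)$. By (9), the model emits $Y$ and moves to $\tau+\ell$ with probability $q_Y/\ell+w_Y$. It emits $Y$ and stays at $\tau$ with probability $(1-1/\ell)q_Y$. These probabilities sum to $\mu_Y$, so $Y_1,\dots,Y_{t_3}$ are independent with distribution $\mu$.

The variables $\xi_t=w_{Y_t}/\mu_{Y_t}$ are therefore independent and bounded, and they have mean zero. Given the letters, $X_t$ is a Markov chain with transition operators

$$\mathcal P_tF(\tau)=F(\tau)+\Big(\xi_t+\frac{1-\xi_t}{\ell_\phi(\tau)}\Big)\big(F(\tau+\ell_\phi(\tau))-F(\tau)\big).$$

This formula defines a Markov operator on all of $\mathbb R$, so $\mathcal P_t$ does not increase the supremum norm. Let $\mathcal P^0_t$ be the same operator with the constant $\lambda$ in place of $\ell_\phi$.

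For $e_\theta(\tau)=e^{\mathrm i\theta\tau}$ we have $\mathcal P_te_\theta=\kappa_t(\theta,\ell_\phi)e_\theta$, where

$$\kappa_t(\theta,\ell)=1+\frac{e^{\mathrm i\theta\ell}-1}\ell+\xi_t\Big(e^{\mathrm i\theta\ell}-1-\frac{e^{\mathrm i\theta\ell}-1}\ell\Big).$$

When $\ell=\lambda$, the conditional probability of moving is $xz_Y/\mu_Y$, which lies in $(0,1)$ for every letter $Y$. Thus

$$|\kappa_t(\theta,\lambda)|\le e^{-c\theta^2}\qquad(|\theta|\le\pi/\lambda). \tag{12}$$

Expand $\kappa_t(\theta,\lambda+v)=\sum_{j\ge0}\kappa_{t,j}(\theta)v^j$, and write $\kappa_{t,j}=\alpha_j+\xi_t\beta_j$ with deterministic $\alpha_j,\beta_j$. The identity $(e^{\mathrm i\theta\ell}-1)/\ell=\mathrm i\theta\int_0^1e^{\mathrm i\theta\ell s}ds$ gives, for $|\theta|\le1$,

$$|\alpha_0|\le1,\quad|\beta_0|\le\lambda|\theta|,\qquad|\alpha_j|\le|\theta|^{j+1},\quad|\beta_j|\le2|\theta|^j\quad(j\ge1). \tag{13}$$

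Without the conditioning, $X_t-t$ is a martingale with bounded increments. By Azuma's inequality, the event

$$G=\{X_{t_1}<t_1+W,\ X_{t_2}>t_1+5W\}$$

fails with probability at most $2e^{-cn^{0.2}}$. On $G$, every step with $t\le t_1$ or $t>t_2$ starts outside $Z$. Couple $X$ with the chain that uses $\mathcal P^0_t$ at those steps, using the same letters and the same auxiliary randomness. The two chains agree on $G$. Therefore

$$\chi_\phi(\theta):=\mathbb E\big[e^{\mathrm i\theta X_{t_3}}\mid Y_1,\dots,Y_{t_3}\big]$$

differs by at most $4e^{-cn^{0.2}}$ in expected absolute value from

$$\big(\mathcal P^0_1\cdots\mathcal P^0_{t_1}\,\mathcal P_{t_1+1}\cdots\mathcal P_{t_2}\,e_\theta\big)(0)\prod_{t=t_2+1}^{t_3}\kappa_t(\theta,\lambda). \tag{14}$$

We regard $\chi_\phi$ and $\chi_0$ as functions of the same random letters, and claim that

$$\mathbb E|\chi_\phi(\theta)-\chi_0(\theta)|\le CWR^{-d}\qquad(|\theta|\le\pi/\lambda). \tag{15}$$

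Here $R^{-d}=\exp(-\Theta(\ln^2n))$, which is much larger than both $4^{-J}$ and $e^{-cn^{0.1}}$. If $|\theta|>\omega/3$, then (12) bounds (14) by $e^{-cn^{0.1}}$, and (15) follows. In Steps 3 and 4 we assume $|\theta|\le\omega/3$.

*Step 3: Expanding the middle steps.* Let $\eta(\tau)=g(\tau)f_\phi(\omega\tau)$. Then $|\eta|\le1$ and $|\ell_\phi-\lambda-\eta|\le4^{-J}$ everywhere. Moreover,

$$\eta=\int e_\nu\,d\sigma(\nu),\qquad\sigma=\sigma_1+\sigma_{-1}+e^{\mathrm i\phi}\sigma_d+e^{-\mathrm i\phi}\sigma_{-d}. \tag{16}$$

Each $\sigma_j$ is a complex measure that does not depend on $\phi$, has total variation at most $1/4$, and is supported within $2J/W$ of $j\omega$.

Fix $\nu_1,\dots,\nu_d$ in the support of $\sigma$, and put $\theta_k=\theta+\nu_1+\dots+\nu_k$. Then $|\theta_k|=O(d^2\omega)$, so $|\theta_k|\le R^{-4}$. For $0\le k\le d$, define coefficients backwards in time by $u_{t_2,0}=1$, $u_{t_2,k}=0$ for $k\ge1$, and

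$$u_{t-1,k}=\sum_{j=0}^k\kappa_{t,j}(\theta_{k-j})\,u_{t,k-j}\qquad(t_1<t\le t_2). \tag{17}$$

The coefficient $u_{t,k}$ depends only on $\theta,\nu_1,\dots,\nu_k$ and $\xi_{t+1},\dots,\xi_{t_2}$. In particular, it does not depend on $\phi$.

In terms of the vector $U_t=(R^ku_{t,k})_{k=0}^d$, the recursion reads $U_{t-1}=(\mathbf A+\xi_t\mathbf B)U_t$. The matrices $\mathbf A$ and $\mathbf B$ are deterministic and lower triangular, with entries $R^j\alpha_j(\theta_{k-j})$ and $R^j\beta_j(\theta_{k-j})$ on their $j$-th subdiagonals. Summing the bounds (13) over the subdiagonals bounds their Euclidean operator norms:

$$\|\mathbf A\|\le1+CR^{-7},\qquad\|\mathbf B\|\le CR^{-3}.$$

Since $\xi_t$ has mean zero and is independent of $U_t$, the cross term in $\mathbb E\|U_{t-1}\|^2$ vanishes. Hence $\mathbb E\|U_{t-1}\|^2\le(1+CR^{-6})\,\mathbb E\|U_t\|^2$. There are $6W\le6R^6$ steps, so

$$\mathbb E|u_{t,k}|\le CR^{-k}\qquad(t_1\le t\le t_2,\ 0\le k\le d). \tag{18}$$

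Now define

$$F_t=\sum_{k=0}^d\int u_{t,k}\,e_{\theta_k}\,d\sigma^{\otimes k},$$

so that $F_{t_2}=e_\theta$. Integrating $e_{\theta_{k+j}}$ against $\sigma$ in each of $\nu_{k+1},\dots,\nu_{k+j}$ gives $\eta^je_{\theta_k}$. Thus (17) implies

$$\mathcal P_tF_t-F_{t-1}=\sum_{k=0}^d\int u_{t,k}\Big[\kappa_t(\theta_k,\ell_\phi)-\sum_{j=0}^{d-k}\kappa_{t,j}(\theta_k)\eta^j\Big]e_{\theta_k}\,d\sigma^{\otimes k}.$$

By (13), the bracket has modulus at most $C(4^{-J}+R^{-4(d+1-k)})$ on all of $\mathbb R$. With (18), this gives $\mathbb E\|\mathcal P_tF_t-F_{t-1}\|_\infty\le CR^{-d}$. The operators $\mathcal P_t$ do not increase the supremum norm, so telescoping yields

$$\mathbb E\,\|\mathcal P_{t_1+1}\cdots\mathcal P_{t_2}e_\theta-F_{t_1}\|_\infty\le CWR^{-d}. \tag{19}$$

*Step 4: Removing the phase.* By (19), the first factor in (14) can be replaced, with expected error at most $CWR^{-d}$, by

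$$\sum_{k=0}^d\int u_{t_1,k}\prod_{t=1}^{t_1}\kappa_t(\theta_k,\lambda)\,d\sigma^{\otimes k}. \tag{20}$$

Use (16) to expand $\sigma^{\otimes k}$ into terms indexed by $(j_1,\dots,j_k)\in\{\pm1,\pm d\}^k$. A term depends on $\phi$ only if $d$ and $-d$ occur different numbers of times. In that case at most $d-1$ of the indices are $\pm1$, so $j_1+\dots+j_k\ne0$. On the support of such a term,

$$|\theta_k|\ge\omega-\omega/3-2dJ/W\ge\omega/3.$$

By (12) and (18), all these terms together contribute at most $Ce^{-cn^{0.1}}$ to (20) in expected absolute value. The other terms of (20) do not depend on $\phi$. Neither does the final product in (14), whose modulus is at most $1$. This proves (15).

*Step 5: Comparing the sequence distributions.* Let $\tau_*$ be the common value in (10), and let

$$\Lambda=(\tau_*+\lambda\mathbb Z)\cap(t_1+5W,\ \tau_*).$$

This set has $O(n)$ points. In both models, $X_{t_3}\in\Lambda$ on $G$. Inserting the indicator of $\{X_{t_3}\in\Lambda\}$ into the definition of $\chi$ therefore preserves (15). Fourier inversion on $\tau_*+\lambda\mathbb Z$ then shows that, for each $\tau\in\Lambda$, the two conditional probabilities of $\{X_{t_3}=\tau\}$ differ by at most $CWR^{-d}$ in expected absolute value. Summing over $\Lambda$, the two distributions of $(Y_1,\dots,Y_{t_3},X_{t_3})$ are within TV distance $CnWR^{-d}$.

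From any $\tau\in\Lambda$, both models have exactly $(\tau_*-\tau)/\lambda$ match states left. All their remaining parameters are $x_i=y_i=x$ and $z^i=z$, so they generate the rest of the sequence in the same way. The two sequence distributions are therefore within TV distance $CnWR^{-d}\le e^{-c\ln^2n}$. □

In particular, fix $a,b\in(0,1)$ and $0<\gamma<1-\min_Yq_Y$, and restrict the class in Theorem 2.2 to models with $\mathrm{TV}(z^i,q)\ge\gamma$ for all $i$. The sample complexity of this smaller class is still $\exp(\Theta(\ln^2n))$. The upper bound is inherited from Theorem 2.2. The lower bound follows from (1) and Theorem 2.3, applied with $n-1$ in place of $n$, $x>\max(a,b)$, $\mathrm{TV}(z,q)>\gamma$ and $\epsilon$ small.

### 2.5 The standard profile HMM

In the standard topology [6], each of $M_{i-1}$, $I_{i-1}$ and $D_{i-1}$ has edges to $I_{i-1}$, $M_i$ and the silent deletion state $D_i$. There are no states $D_0$ and $D_{m+1}$.

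**Theorem 2.4.** *Fix a distribution $z$ with full support on $\Sigma$, and $\epsilon>0$. There is $c>0$ such that, for all large $n$, there are two standard profile HMMs, with $n$ and $n+1$ match states, whose sequence distributions are within TV distance $e^{-c\ln^2n}$. In both models, every edge has transition probability at least $c$, and all $z^i$ are within $\epsilon$ of $z$ in every coordinate.*

*Proof.* Take the models of Theorem 2.3 with $x=1/2$ and tolerance $\min(\epsilon,1/4)$. Delete each emitted letter independently with probability $1/2$. This cannot increase the TV distance.

Since $x_i=y_i$, the insertion length $K_i$ has generating function $x_i/(1-(1-x_i)u)$. Substituting $(1+u)/2$ for $u$ shows that the surviving insertion length has a distribution of the same form, with parameter $x_i'=2x_i/(1+x_i)$. The resulting sequences are therefore generated by a standard profile HMM with the same emissions. From each of $M_{i-1}$, $I_{i-1}$ and $D_{i-1}$, it moves to $I_{i-1}$, $M_i$ and $D_i$ with probabilities $1-x_i'$, $x_i'/2$ and $x_i'/2$. In the last layer it moves to the end state with probability $x_{m+1}'$ and to $I_m$ otherwise. As $x_i\in[1/4,3/4]$, all these probabilities are at least $1/7$. □

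## 3 CONCLUSION

We have determined, to leading order in the exponent, the worst-case number of sequences needed to recover the topology of a deletion-free profile HMM whose match-to-match transition probabilities are bounded below. The shortest-sequence method of [9] is optimal up to a constant factor when insertion lengths are unrestricted. When their means are bounded, $O(\ln n)$ moments of the length distribution give a quasipolynomial method with the optimal leading exponent. Polynomially many sequences do not suffice, even if all transition probabilities are bounded away from $0$ and $1$ and all match states are far from the insertion distribution.

Two questions remain open. For well-separated match states, we know that the logarithm of the sample complexity is $\Theta(\ln^2n)$, but we do not know the leading constant. For the standard topology we have only a lower bound, and we do not know whether quasipolynomially many sequences suffice when the transitions are bounded below and the match states are well separated.

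## REFERENCES

[1] Afonso S. Bandeira, Jonathan Niles-Weed, and Philippe Rigollet. 2019. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2.

[2] Alexander Barvinok. 2016. *Combinatorics and Complexity of Partition Functions*. Springer.

[3] Arnav Burudgunte, Paul Valiant, and Hongao Wang. 2026. Quasipolynomial trace reconstruction. arXiv:2607.04073.

[4] Constantinos Daskalakis and Christos Papadimitriou. 2015. Sparse covers for sums of indicators. *Probability Theory and Related Fields* 162.

[5] Ilias Diakonikolas, Daniel M. Kane, and Alistair Stewart. 2016. Properly learning Poisson binomial distributions in almost polynomial time. In *Conference on Learning Theory*.

[6] Richard Durbin, Sean R. Eddy, Anders Krogh, and Graeme Mitchison. 1998. *Biological Sequence Analysis*. Cambridge University Press.

[7] Anders Krogh, Michael Brown, I. Saira Mian, Kimmen Sjölander, and David Haussler. 1994. Hidden Markov models in computational biology: Applications to protein modeling. *Journal of Molecular Biology* 235, 1501–1531.

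[8] OpenAI. 2026. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math.

[9] Srilakshmi Pattabiraman and Tandy Warnow. 2018. Are profile Hidden Markov Models identifiable? In *ACM-BCB '18*. https://doi.org/10.1145/3233547.3233563

[10] Srilakshmi Pattabiraman and Tandy Warnow. 2021. Profile Hidden Markov Models are not identifiable. *IEEE/ACM Transactions on Computational Biology and Bioinformatics* 18.

[11] Joey Rivkin, Gregory Valiant, and Paul Valiant. 2025. A generalized trace reconstruction problem: Recovering a string of probabilities. In *ACM Symposium on Theory of Computing*.

[12] Bero Roos. 2001. Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion. *Theory of Probability and Its Applications* 45.

[13] Yihong Wu and Pengkun Yang. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics* 47.
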